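# SPECTRAL GAP AND CONSISTENCY THRESHOLDS FOR ALIGNMENT MATRICES WITH SMALL NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tangent space alignment (LTSA) reads the coordinates of a manifold from the lowest eigenvectors of an alignment matrix. We determine how many neighbors it needs. The data are about $N$ random points on a manifold isometric to a $d$-dimensional domain, and LTSA is applied to a giant affinely rigid collection of their neighborhoods. A constant mean number of neighbors suffices for $d=2$. The threshold has order $\log\log N$ for $d=3$, and it is asymptotic to $\max\{1-3/d,\,2-8/d\}\log N$ for $d\ge4$. Below these thresholds the exact alignment matrix still has the correct null space, yet for every nonaffine embedding a computed coordinate concentrates on a vanishing fraction of the sample. We also find the exact exponent of the spectral gap. Finally, we show that a quantitative test of the overlaps makes a constant number of neighbors sufficient in every dimension $d\ge2$.

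## 1. Introduction

Suppose that we observe points $x_i=f(\tau_i)\in\mathcal R^m$, where $f$ is an unknown isometric embedding of a domain $\Omega\subset\mathcal R^d$, and that we want the parameter vectors $\tau_i$. LTSA [21] computes principal coordinates in a neighborhood of each point, called a *section*, and combines them through the lowest eigenvectors of an alignment matrix. The size of the sections is its main tuning parameter, and a poor choice can ruin the result.

Zha and Zhang [20] separated two questions about this method: whether the null space of the exact alignment matrix determines the $\tau_i$, and whether that null space survives the errors in the local coordinates. They answered the first with the notion of *affine rigidity*. For the second they gave a perturbation bound in terms of the spectral gap, and they estimated the gap for two sections by the square of the size of their overlap.

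Generic affine rigidity has a combinatorial characterization, by a theorem of Whiteley [18]; see Gortler et al. [8]. Sufficient overlap conditions appear in [4, 19], and further eigenvalue and perturbation bounds in [9, 12]. Goldberg et al. [7] studied failures caused by the normalization of the output. Ting and Jordan [17] identified a continuum limit, leaving aside sampling error and tangent estimation. Javanmard and Montanari [10] bounded the gap of a closely related matrix on random samples when the mean number $k$ of neighbors is at least a large multiple of $\log N$.

In practice $k$ is small. For a domain with smooth boundary, the neighborhood graph has isolated points until $k$ reaches about $(2-2/d)\log N$ [15], so one must work with a giant component. For graph Laplacians this is enough: Armstrong and Venkatraman [3] proved spectral convergence at bounded degree in every dimension $d\geq 2$.

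The objective of this paper is to settle the corresponding question for LTSA. The answer depends on the dimension.

| Dimension | Mean number of neighbors needed |
|---|---|
| $d=2$ | a constant |
| $d=3$ | of order $\log\log N$ |
| $d=4$ | $(1/4+o(1))\log N$ |
| $d\ge5$ | $(2-8/d+o(1))\log N$ |

Thus rigidity and stable recovery have different thresholds when $d\ge3$, even for noise-free data and exact arithmetic. To our knowledge, the results also include the first consistency theorems for LTSA on random samples with bounded $k$.

Section 2 states the results, and section 3 explains them with an example. In section 4 we reduce the problem to a bound on the local amplification of errors, which is proved in section 5. Section 6 constructs the spurious small eigenvalues and shows that they displace the true coordinates.

REMARK. We borrow the rerouting of paths around bad blocks from Antal and Pisztora [2], and an argument with two half-balls from the theory of random geometric graphs [15]. The use of fractional moments follows Aizenman and Molchanov [1]. Localization caused by rare weak connections is known for random conductances [6]. Rejecting thin simplices is an established device in network localization [14].

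NOTATION. The vector of ones is $e$. Eigenvalues are listed in nondecreasing order, and $\lambda^+_{\min}$ is the smallest positive one. The ball with center $p$ and radius $t$ is $U(p,t)$, and $\omega_d$ is the volume of the unit ball. Positive constants $c,C$ depend only on $\Omega$ and $f$ unless indicated. We write $X\lesssim Y$, or $X=\widetilde O(Y)$, if $|X|\le(\log N)^CY$ for large $N$. The abbreviation *whp* means with probability tending to one.

## 2. Alignment Matrices of a Sparse Sample

Let $d\ge2$. Let $\Omega\subset\mathcal R^d$ be a bounded domain of volume one with $C^2$ boundary, whose closure is bi-Lipschitz homeomorphic to a cube. It need not be convex. Let $f$ be a $C^3$ embedding of a neighborhood of $\overline\Omega$ into $\mathcal R^m$ with $Df^TDf=I$.

The $\tau_i$ form a Poisson process of intensity $N$ on $\Omega$. The section $X_i$ consists of the data points within distance $r$ of $x_i=f(\tau_i)$. We put $k=\omega_dNr^d$ and assume throughout that
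$$k_0\le k\le\log^2N,$$
where $k_0=k_0(\Omega,f)$ is a sufficiently large constant.

Let $T_i$ hold the parameter vectors of $X_i$, and let $\Theta_i$ hold its coordinates along its $d$ leading principal axes. Let $\Phi_i$ and $\widetilde\Phi_i$ be the orthogonal projections with null spaces $\mathrm{span}([e,T_i^T])$ and $\mathrm{span}([e,\Theta_i^T])$.

The sections in [20] are assumed to have full rank. We use a numerical form of that assumption: a section is *admissible* if it has at least $d+2$ points and the $d$-th largest singular value of its centered data matrix is at least $r/\log N$. The $\tau_i$ are almost surely in general position. Hence two sets of sample points are *fully overlapped*, in the sense of [20], exactly when they share at least $d+1$ points.

DEFINITION 2.1. *Let $G$ be the graph on the admissible sections that joins fully overlapped pairs. Start with its largest component, and repeatedly add any admissible section that is fully overlapped with the union of those already taken. The result is the* giant collection $\mathcal C$. *Its points are called* retained.

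Summing the $\Phi_i$, respectively the $\widetilde\Phi_i$, over $\mathcal C$, each extended by zeros, gives the exact alignment matrix $\Phi$ and the computed alignment matrix $\widetilde\Phi$. Both are indexed by the retained points, whose parameter vectors form the matrix $T$. Affine functions that agree at $d+1$ sample points coincide, so $\mathcal C$ is affinely rigid:
$$\mathcal N(\Phi)=\mathrm{span}([e,T^T]).$$
We will see that the expected number of discarded points is at most $(e^{-ck}+o(1))N$.

LTSA returns an invariant subspace $\mathcal U\ni e$ belonging to the $d+1$ smallest eigenvalues of $\widetilde\Phi$. Its error, written $\mathrm{err}$, is the sine of the largest principal angle between $\mathcal U$ and $\mathrm{span}([e,T^T])$. We say that LTSA *collapses* if $\mathrm{err}\to1$ in probability and whp some unit vector of $\mathcal U$ has all but $o(1)$ of its squared norm on at most $N^{1-1/(3d)}$ points.

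For $a\in[0,\infty]$ define
$$\gamma(a)=\max\{1-a,\ 1-1/d-a/2\}.$$

THEOREM 2.2. *If $k\to\infty$ and $k/\log N\to a$, then whp*
$$\lambda^+_{\min}(\Phi)=N^{-\max\{4/d,\ 2\gamma(a)\}+o(1)}.$$
*If $a>2-2/d$, then whp $\mathcal C$ contains every section.*

THEOREM 2.3.

1. *If $d=2$, then whp $\mathrm{err}\lesssim r^{1-e^{-ck}}$.*
2. *Let $d=3$. If $k\ge C\log\log N$, then whp $\mathrm{err}\le\widetilde O(r)+e^{-ck}$. If $k\le c\log\log N$ and $f$ is not affine on $\Omega$, then LTSA collapses.*
3. *Let $d\ge4$, $k/\log N\to a$, and $a_d=\max\{1-3/d,\,2-8/d\}$. If $a>a_d$, then $\gamma(a)<3/d$ and whp*
$$\mathrm{err}\le N^{-\min\{1/d,\ 3/d-\gamma(a)\}+o(1)}.$$
*If $a<a_d$ and $f$ is not affine on $\Omega$, then LTSA collapses.*

The failures can be avoided by testing the size of the overlaps. Fix a sufficiently small $\eta=\eta(d)>0$. Call an admissible section *solid* if the data within $r/2$ of its center contain a simplex of $d$-volume at least $\eta r^d$. Join two solid sections when their centers are within $r/2$, and let $\mathcal C^\sharp$ be the largest component of this graph.

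THEOREM 2.4. *For every $d\ge2$, if $\mathcal C^\sharp$ is used in place of $\mathcal C$, then whp $r^4\lesssim\lambda^+_{\min}(\Phi)\lesssim r^4$ and $\mathrm{err}\lesssim r$. The expected number of discarded points is again at most $(e^{-ck}+o(1))N$.*

## 3. An Illustrative Example

EXAMPLE 1. Take a planar section with points $p_1=(-1,0)$, $p_2=(1,0)$, $u=(0,t)$ and $v=(0,1)$, where $t>0$ is small. Its projection is $zz^T/\|z\|^2$ with
$$z=\big(-(1-t)/2,\ -(1-t)/2,\ 1,\ -t\big)^T.$$
Suppose that the other sections form a rigid collection containing $p_1,p_2,u$ but not $v$. The whole collection is then rigid, and the new section is well conditioned. Nevertheless the indicator vector of $v$ has Rayleigh quotient at most $t^2$.

A rough count now suggests the thresholds. Such configurations occur at about $N^{\gamma(a)}$ nearly empty places, so the smallest $t$ is about $N^{-\gamma(a)}$. Curvature raises the Rayleigh quotient of the true coordinates from zero to about $r^6\approx N^{-6/d}$. The spurious vectors should therefore win when $\gamma(a)>3/d$.

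Since $\gamma\le1$, this cannot happen for $d=2$. For $d=3$ and $a=0$ there is a tie. It is broken by long chains of moderately thin overlaps whose effects multiply, and these chains account for the threshold $\log\log N$.

## 4. Perturbation Analysis at the Scale of the Sections

From now on all lengths are divided by $r$, which changes neither alignment matrix. The sample has intensity $k/\omega_d$ on $\Omega_r=\Omega/r$, and the embedding is $x(\tau)=f(r\tau)/r$.

We identify a section with its set $S$ of parameter vectors. We write $\Phi_S,\widetilde\Phi_S$ for its projections and $w_S$ for the restriction of a vector $w$. A section contains every sample point within $1-O(r)$ of its center, and none beyond $1+O(r)$. Whp,
$$\text{every unit cube contains at most }\log^3N\text{ sample points.}\tag{4.1}$$

A *simplex* will mean a set $\Delta$ of $d+1$ points of diameter at most 3. Let $D(\Delta)$ be the determinant of its edge vectors. For $u\in\Delta$, the number $V_u(\Delta)=|\nabla_uD|$ is $(d-1)!$ times the volume of the opposite face, and $h_u(\Delta)=|D|/V_u$ is the height over that face. A simplex is *fat* if $|D|\ge c$.

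**4.1. The local coordinates.** Fix a reference point $p\in\Omega_r$, let $J=Df(rp)$, and put
$$y(\tau)=J^T(x(\tau)-x(p)),\qquad \nu(\tau)=(I-JJ^T)(x(\tau)-x(p)).$$
Isometry implies $Df^TD^2f=0$. Hence, with errors measured in $C^1(U(p,10))$,
$$y=\tau-p+O(r^2),\qquad \nu=\tfrac r2D^2f(rp)(\tau-p,\tau-p)+O(r^2).\tag{4.2}$$
For a finite set $S$, let $C_{yy},C_{y\nu},C_{\nu y},C_{\nu\nu}$ be the blocks of its centered scatter matrix.

LEMMA 4.1. *Let $S\subset U(p,10)$ have $\widetilde O(1)$ points, and suppose its centered parameter matrix has $d$-th singular value at least $1/(4\log N)$. Then its principal coordinates are an invertible affine image of*
$$\theta_S(\tau)=p+y(\tau)+P_S^T\nu(\tau),\qquad P_S=C_{\nu y}C_{yy}^{-1}+\widetilde O(r^3).$$
*For $\tau\in S$, the difference $\theta_S(\tau)-\tau$ and its first derivatives with respect to the points of $S$ are $\widetilde O(r^2)$.*

*Proof.* The matrices $C_{yy}^{-1}$, $C_{\nu y}$ and $C_{\nu\nu}$ are $\widetilde O(1)$, $\widetilde O(r)$ and $\widetilde O(r^2)$, and so are their first derivatives. The graph of $P$ is invariant under the scatter matrix exactly when
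$$P=(C_{\nu y}+C_{\nu\nu}P-PC_{y\nu}P)C_{yy}^{-1}.$$
The right side is a contraction on $\|P\|\le r^{1/2}$. Its fixed point $P_S$ has the stated form, and implicit differentiation shows that its derivatives are $\widetilde O(r)$.

The eigenvalues on the graph are those of $C_{yy}+\widetilde O(r^2)$. They exceed $\|C_{\nu\nu}\|$, which bounds the $(d+1)$-st largest eigenvalue of the scatter matrix. So the graph is the principal subspace, and (4.2) gives the rest. □

Under (4.1), admissible sections satisfy the hypothesis with $1/(2\log N)$. We call the null vectors of the projection of a section its *local affine functions*. They are the affine functions of $\tau$ in the exact case and of $\theta_S$ in the computed case.

**4.2. A backbone of well sampled blocks.** Divide the unit cube into $n^d$ equal cubes and map them to $\overline{\Omega_r}$ by the bi-Lipschitz homeomorphism. The images are *blocks*. Two blocks are adjacent if their cubes touch. We choose $n$ of order $1/r$ so that each block contains a unit ball and nonadjacent blocks are more than 3 apart. Blocks have bounded diameter, and intersecting sections are centered in equal or adjacent blocks.

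Fix a small $\delta_0=\delta_0(d)$. A block is *good* if every point of $\Omega_r$ within distance 2 of it lies within $\delta_0$ of a sample point. Otherwise it is *bad*. Good blocks have the following property.

**(F)** *Sections centered within $\delta_0$ of a good block are solid. If two such sections belong to equal or adjacent good blocks, they are joined by a bounded sequence of such sections for these blocks, in which consecutive ones share a fat simplex and have centers within $1/4$.*

Indeed, for $p$ in a good block, $U(p,1/4)\cap\Omega_r$ contains a ball of radius $1/10$, and hence a fat sample simplex. Follow a path in the two blocks in steps of $1/10$, and replace each point by a sample point within $\delta_0$.

A connected set of blocks is *porous* if at least a third of its blocks are bad. Let $M(B)$ be the largest size of a porous set containing the block $B$, or zero if there is none. A block is bad with probability at most $Ce^{-ck}$, and these events have bounded range of dependence. At most $C^j$ connected sets of size $j$ contain $B$. A union bound gives, for $k\ge k_0$,
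$$\mathbf P(M(B)\ge t)\le e^{-ckt}\qquad(t>0).\tag{4.3}$$
Consequently whp
$$\max_BM(B)\le C(\log N)/k\le\log N.\tag{4.4}$$
All deterministic statements below assume (4.1) and (4.4).

We need a standard fact; compare [16]. *If $W$ is a connected set of blocks and $Z$ is a component of its complement, then the set $\partial Z$ of blocks of $Z$ adjacent to $W$ is connected.* Otherwise consider the edges from $W$ to one component of $\partial Z$. Every triangle contains an even number of them, while some cycle through $W$ and $Z$ contains exactly one. This is impossible, because triangles generate the cycle space of the block graph.

A *bad cluster* is a component $A$ of the set of bad blocks. It has at most $\log N$ blocks. Since $d\ge2$, one component $Z_A$ of its complement contains everything outside its bounding box. The *backbone* is the intersection of all the sets $Z_A$.

LEMMA 4.2.

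1. *Any two backbone blocks are joined by a path of backbone blocks that stays within $1+\log N$ steps of a shortest block path between them.*
2. *Let $B$ be outside the backbone. Every block path from $B$ that moves more than $M(B)$ steps away meets the backbone before doing so. Moreover, $B$ lies in a porous set $W$ that contains a backbone block and whose outside neighbors are all good.*

*Proof.* For (1), whenever the path meets a bad cluster $A$, replace the part between its first and last visits by a path in $\partial Z_A$. That set is connected and good. The final path avoids all bad clusters and starts in the backbone, so it stays there.

For (2), choose $A$ with $B\notin Z_A$ and with $Z_A$ minimal under inclusion. We claim that $\partial Z_A$ lies in the backbone. Suppose that $B_1\in\partial Z_A$ is outside $Z_{A'}$. The connected set $A\cup\{B_1\}$ misses $A'$, and therefore misses $Z_{A'}$. Since $Z_{A'}$ is connected and meets $Z_A$, we get $Z_{A'}\subset Z_A\setminus\{B_1\}$. This contradicts minimality.

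The block $B$ lies in the bounding box of $A$, and a path leaving that box must pass through $\partial Z_A$. Join $B$ to $\partial Z_A$ by a path of at most $|A|+1$ blocks, and add all bad clusters that meet or are adjacent to this path. The resulting set $W$ contains $A$ and has the required properties. In particular $|A|\le M(B)$. □

A *core section* is one centered within $\delta_0$ of a backbone block. By (F) and Lemma 4.2, the core sections lie in one component of $G$, and every point of $\Omega_r$ is within $C\log N$ of one of them. Any other component has diameter $O(\log N)$, and so has $\widetilde O(1)$ sections. Thus $\mathcal C$ contains all core sections. The same argument applies to $\mathcal C^\sharp$.

It follows that every polynomial $q$ of degree at most two satisfies
$$r^{-d}\max_\Omega q^2\lesssim\sum_{v\text{ retained}}q(rv)^2.\tag{4.5}$$

**4.3. Reduction to local amplification.** For a retained point $v$, let $\mu(v)$ be the least number in $[1,\infty]$ such that all vectors $w$ satisfy
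$$|w(v)|\le\mu(v)\max\Big\{\max_{S\text{ core}}\|w_S\|_\infty,\ \max_{S\in\mathcal C}\|\Phi_Sw_S\|_2\Big\}.\tag{4.6}$$
Here only sections centered within $\log^2N$ of $v$ are included. Define $\widetilde\mu(v)$ in the same way with $\widetilde\Phi_S$. Let $\mu$ and $\widetilde\mu$ be the maxima over $v$.

Given $w$, put $e_S=\|\widetilde\Phi_Sw_S\|_2$ and $E=\sum e_S^2=w^T\widetilde\Phi w$. For each core section fix any reference point within distance 5 of its center, and let $\alpha_S+\beta_S\cdot\theta_S$ be the least squares fit to $w_S$.

THEOREM 4.3. *There is an affine function $\ell(\tau)=\alpha+\beta\cdot\tau$, depending linearly on $w$, such that with $F=E+r^{4-d}|\beta|^2$,*
$$\sum_{S\text{ core}}|\beta_S-\beta|^2\lesssim r^{-2}F,\tag{4.7}$$
$$\sum_{v:\ \widetilde\mu(v)\le K}|w(v)-\ell(v)|^2\lesssim(r^{-4}+K^2)F\qquad(K\ge1).\tag{4.8}$$
*The same holds for $\Phi$ and $\mu$, with $\theta_S(\tau)=\tau$.*

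*Proof.* Put $\ell_S(\tau)=\alpha_S+\beta_S\cdot\tau$. Lemma 4.1 gives $|w-\ell_S|\lesssim e_S+r^2|\beta_S|$ on $S$. For a block $B$ define
$$\epsilon_B^2=\sum_{S\in\mathcal C}e_S^2+r^4\sum_{S\text{ core}}|\beta_S|^2,$$
where the sums run over sections centered within $\log^3N$ of $B$. Let $F'=\sum_B\epsilon_B^2$.

Let $S,S'$ be core sections within $2\log^2N$ of $B$. By Lemma 4.2(1) and (F), they are joined by $\widetilde O(1)$ core sections, all counted in $\epsilon_B$, with consecutive ones sharing a fat simplex. Comparing the fits on these simplices gives
$$|\beta_S-\beta_{S'}|+|\ell_S(\tau)-\ell_{S'}(\tau)|\lesssim\epsilon_B\tag{4.9}$$
for all $\tau$ within $\log^3N$ of $B$.

For each block $B$ choose a point $p_B\in B$ and a core section within $C\log N$ of $B$. Denote the fit of that section by $\ell_B$ and its gradient by $\beta_B$. Let $\beta$ be the mean of the $\beta_B$, and choose $\alpha$ so that $\phi_B=\ell_B(p_B)-\ell(p_B)$ has mean zero.

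The Poincaré inequality on the grid of blocks has constant $O(r^{-2})$. Applied to $\beta_B$ and combined with (4.9), it gives
$$\sum_B|\beta_B-\beta|^2+\sum_{S\text{ core}}|\beta_S-\beta|^2\lesssim r^{-2}F'.$$
Hence
$$F'\lesssim E+r^4\sum_{S\text{ core}}|\beta_S|^2\lesssim F+r^2F'.$$
So $F'\lesssim F$, and (4.7) follows.

For adjacent blocks, $|\phi_B-\phi_{B'}|\lesssim\epsilon_B+|\beta_B-\beta|$. A second use of the Poincaré inequality gives $\sum\phi_B^2\lesssim r^{-4}F$.

Finally, let $v\in B$ and apply the definition of $\widetilde\mu(v)$ to $w-\ell_B$. On nearby core sections this vector is $\widetilde O(\epsilon_B)$ by (4.9). Its residual on any nearby section is at most $e_S+\widetilde O(r^2)|\beta_B|\lesssim\epsilon_B$. Therefore
$$|w(v)-\ell(v)|\lesssim\widetilde\mu(v)\epsilon_B+|\phi_B|+|\beta_B-\beta|.$$
Squaring and summing proves (4.8). □

COROLLARY 4.4. *We have*
$$(r^{-4}+\mu^2)^{-1}\lesssim\lambda^+_{\min}(\Phi)\lesssim r^4,\qquad \mathrm{err}\lesssim r+r^3\widetilde\mu.$$
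*The same statements hold for $\mathcal C^\sharp$.*

*Proof.* The condition $\ell=0$ defines a subspace of codimension at most $d+1$. By (4.8) and the minimax principle, $(r^{-4}+\widetilde\mu^2)^{-1}\lesssim\lambda_{d+2}(\widetilde\Phi)$, and likewise for $\Phi$.

By (4.5), all quadratic polynomials have Rayleigh quotient $\widetilde O(r^4)$ for $\Phi$. This gives the upper bound on the gap. By (4.5) and Lemma 4.1, a unit affine vector $w$ has $w^T\widetilde\Phi w\lesssim r^6$. Its squared distance from $\mathcal U$ is at most $w^T\widetilde\Phi w/\lambda_{d+2}(\widetilde\Phi)$, which gives the error bound.

We have used only that the collection is rigid, consists of admissible sections, and contains the core sections. □

## 5. Bounds for the Amplification

This section has four parts. We bound $\mu(v)$ by products along chains of simplices, estimate fractional moments of these products, count the places where they can be large, and deduce the positive statements of section 2.

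**5.1. Chains of overlaps.** Let $S$ be admissible and $u\in\Delta\subset S$. Consider the local affine function that equals one at $u$ and zero at the other vertices of $\Delta$. Its largest absolute value on $S$ is the *gain* of $(S,\Delta,u)$. The gain is infinite if $\Delta$ is degenerate in the local coordinates.

In the exact case the gain is at most $3/h_u(\Delta)$. In the computed case put $\widetilde D=D(\theta_S(\Delta))$. By Cramer's rule the gain is at most
$$\big(3V_u(\Delta)+\widetilde O(r^2)\big)/|\widetilde D|.\tag{5.1}$$
Set $\rho=r^{7/4}$. Since $\widetilde D=D+\widetilde O(r^2)$ and $V_u\ge|D|/3$,
$$|D(\Delta)|\ge\rho\quad\text{implies that the computed gain is at most }C/h_u(\Delta).\tag{5.2}$$

A *chain of length $L$ at a block $B$* is a sequence $(\Delta_j,u_j)_{j=1}^L$ of sample simplices with marked vertices such that:

- $u_j\in\Delta_j\setminus(\Delta_1\cup\dots\cup\Delta_{j-1})$;
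- $\Delta_j\cup\Delta_{j+1}$ has diameter at most 5, and $\Delta_L$ is within distance 3 of $B$;
- each unit cube meets at most $C_0$ of the $\Delta_j$, where $C_0=C_0(d)$ is large.

Its weights are $H=\prod_j1/h_{u_j}(\Delta_j)$ and $\widetilde H=\prod_jg_j$. Here $g_j$ is the largest computed gain of $(S,\Delta_j,u_j)$ over admissible $S\supset\Delta_j$, or zero if there is no such $S$.

LEMMA 5.1. *If $v\in B$ is retained and $\mu(v)>1$, then $\mu(v)\le C^LH$ for some chain at $B$ with $1\le L\le CM(B)$. The same holds for $\widetilde\mu(v)$ and $\widetilde H$.*

*Proof.* Points of core sections have amplification one, so $B$ is outside the backbone. Take $W$ from Lemma 4.2 and a core section $S_0$ centered in $W$. List $\mathcal C$, starting with $S_0$, so that each later section shares at least $d+1$ points with the union of its predecessors.

We first localize this list. Let $Z$ be a component of the complement of $W$, and consider the first listed section centered in $Z$. Every earlier section that meets it is centered in $W$, so it is centered in $\partial Z$. The set $\partial Z$ is connected and good. By (F), we can insert directly after this section all sections centered in $\partial Z$, together with connecting sections.

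Do this for each $Z$, and delete the original entries centered in $Z\setminus\partial Z$. Those entries meet no section centered in $W$, so the list remains valid. They do not contain $v$ either. Thus $v$ is reached from $S_0$ using only sections of $\mathcal C$ within a bounded distance of $W$.

Now add these sections in rounds. Round zero consists of $S_0$, and each later round takes every remaining section that shares at least $d+1$ points with the earlier rounds. Consider a cube of diameter $1/2$. If it has at least $d+1$ sample points, then all sections centered in it contain them, so these sections enter in at most two rounds. Otherwise it has at most $d$ centers. Hence only boundedly many rounds occur in a region of bounded diameter, and there are at most $C|W|\le CM(B)$ rounds in all.

For a point $v'$ first covered in a positive round, choose a section $S$ of that round containing it, and a simplex $\Delta\subset S$ of points covered earlier. Let $\epsilon$ be the maximum in (4.6), and put $\widehat w=\max\{|w|,\epsilon\}$. On $S$, the vector $w$ is within $\epsilon$ of a local affine function. Interpolation on $\Delta$ gives
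$$\widehat w(v')\le3(d+1)\max_{u\in\Delta}\ \mathrm{gain}(S,\Delta,u)\,\widehat w(u).$$
Iterate from $v$ until a point of $S_0$ is reached, where $\widehat w=\epsilon$, and list the pairs $(\Delta,u)$ in reverse order.

All points of $\Delta_1,\dots,\Delta_{j-1}$ are covered before $u_j$, which gives the first property of a chain. The second follows from the diameter of a section. The third holds because the sections used belong to distinct rounds. □

**5.2. Fractional moments.** An event is *decreasing* if it persists when sample points are deleted. Examples are (4.1) and $\{M(B)\ge t\}$.

We use the Mecke formula [11, Theorem 4.4]. For our Poisson sample $\Pi$ and a nonnegative function $\varphi$,
$$\mathbf E\sum_{\tau\in\Pi^q\text{ distinct}}\varphi(\tau,\Pi)=(k/\omega_d)^q\int_{\Omega_r^q}\mathbf E\,\varphi(\tau,\Pi\cup\tau)\,d\tau .$$
A decreasing event that holds for $\Pi\cup\tau$ also holds for $\Pi$. For example, by (4.3) the expected number of points in blocks with $M(B)\ge1$ is at most $Ne^{-ck}$. This proves the assertions of section 2 about discarded points.

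Call a chain *regular* if every face of its simplices has $V_u\ge\rho$ and at most one of its simplices has $|D|<\rho$.

LEMMA 5.2. *Let $\mathcal D$ be a decreasing event that implies (4.1). Let $1/2\le s<1$ and $b=Ck^{d+1}/(1-s)$. For chains of length $L$ at a fixed block,*
$$\mathbf E\Big[1_{\mathcal D}\sum H^s\Big]\le b^L\,\mathbf P(\mathcal D),\qquad \mathbf E\Big[1_{\mathcal D}\sum_{\rm regular}\widetilde H^s\Big]\lesssim b^{L+1}\,\mathbf P(\mathcal D),\tag{5.3}$$
*uniformly in $s$ and $L$. The probability that $\mathcal D$ occurs and some chain of length at most $C\log N$ at this block is irregular is $\widetilde O(r^{3.1})\,\mathbf P(\mathcal D)$.*

*Proof. Exact weights.* Specify the lattice unit cube containing each listed vertex, and specify which listed vertices coincide. The last two properties of a chain leave at most $C^L$ such patterns. For each pattern, the Mecke formula bounds the expectation by $(Ck)^{(d+1)L}\mathbf P(\mathcal D)\int H^s$, where each distinct vertex ranges over its cube.

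Integrate over $u_L,u_{L-1},\dots,u_1$ in this order. At its turn, $u_j$ occurs in only one remaining factor, the power $-s$ of its distance from a hyperplane. The integral of that factor is at most $C/(1-s)$. This proves the first bound.

*Computed weights.* By (5.2), it remains to treat chains with one exceptional simplex $\Delta=\Delta_j$. The choice of $j$ costs a factor $L$. In the Mecke integral, fix the set $Y$ of all points other than the vertices of $\Delta$. Divide the range of the $d(d+1)$ coordinates of $\Delta$ into cubes of side $c\rho$.

Consider a cube $Q$ containing a configuration $\Delta^0$ that contributes to the integral. Determinants and face volumes are Lipschitz functions of the vertices. So on $Q$, all face volumes in the chain and all nonexceptional determinants stay within a factor two of their values at $\Delta^0$.

A section containing $\Delta$ has the form $\Delta\cup Y'$, where $Y'$ is cut by a ball in $\mathcal R^m$ from the $\widetilde O(1)$ nearby points of $Y$. Balls cut at most $(t+1)^{m+1}$ subsets from $t$ points, since their VC dimension is $m+1$ [5]. So only $\widetilde O(1)$ sets $Y'$ give an admissible section somewhere on $Q$.

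Fix such a set $Y'$ and a reference point. Lemma 4.1 applies to $\Delta\cup Y'$ throughout $Q$. With $V=\max_uV_u(\Delta^0)\ge\rho$, it gives
$$\widetilde D-D=\widetilde O(r^2V)=o(\rho V),\qquad \nabla\widetilde D-\nabla D=\widetilde O(r^2)=o(V).$$
If $|D(\Delta^0)|\ge\rho V$, then $|\widetilde D|\ge c|D|$ on $Q$. Otherwise $|D|\le C\rho V$ on $Q$, and one partial derivative of $\widetilde D$ has absolute value at least $cV$ throughout $Q$. Integration in that coordinate bounds the mean of $|\widetilde D|^{-s}$ by $C(\rho V)^{-s}/(1-s)$. In both cases
$$\int_Q|\widetilde D|^{-s}\le\frac C{1-s}\int_Q|D|^{-s}.$$
By (5.1), the contribution of $Q$ is therefore $\lesssim C^L(1-s)^{-1}\int_QH^s$. Summing over $Q$ reduces the second bound to the integral already estimated.

*Irregular chains.* A face volume $V_u$ is a product of successive distances to affine subspaces of codimension at least two. Hence $V_u^{-1.8}$ is locally integrable.

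For distinct simplices $\Delta,\Delta'$, choose $u\in\Delta\setminus\Delta'$ and $u'\in\Delta'\setminus\Delta$. Integrating $|D(\Delta)D(\Delta')|^{-0.9}$ over $u$ and $u'$ gives at most
$$CV_u(\Delta)^{-0.9}V_{u'}(\Delta')^{-0.9}\le C\big(V_u(\Delta)^{-1.8}+V_{u'}(\Delta')^{-1.8}\big),$$
which is locally integrable in the remaining vertices.

An irregular chain of length at most $C\log N$ produces, within $\log^2N$ of the block, either a face with $V_u<\rho$ or two distinct simplices with $|D|<\rho$. The Mecke formula and Markov's inequality bound the probability in question by $\widetilde O(\rho^{1.8})\mathbf P(\mathcal D)$. Finally, $\rho^{1.8}=r^{3.15}$. □

PROPOSITION 5.3. *If $1/2\le s\le1-e^{-ck}$, then whp $\mu^s\lesssim1+r^{-d}e^{-ck}$. For $d\le3$ the same holds for $\widetilde\mu$.*

*Proof.* Apply Lemma 5.2 to the intersection of (4.1) with $\{M(B)\ge L/C\}$. By (4.3), this event has probability at most $e^{-c_1kL}$. If $1/(1-s)\le e^{c_1k/8}$ and $k\ge k_0$, then
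$$\sum_{L\ge1}C^Lb^{L+1}e^{-c_1kL}\le e^{-c_1k/2}.\tag{5.4}$$
Sum over the $O(r^{-d})$ blocks, and use Lemma 5.1 and Markov's inequality. For $d\le3$, whp all chains that occur in Lemma 5.1 are regular, because $\widetilde O(r^{3.1-d})\to0$. □

**5.3. The number of sparse places.** The sharp constants require a finer grid. For small $\delta>0$, a *cell* is a grid cube of diameter $\delta$ contained in $\Omega_r$. It is *full* if it has at least $d+2$ sample points and no slab of width $\delta^2$ contains them all.

In a full cell, a sample simplex of maximal volume has all heights at least $\delta^2/2$, because every sample point in the cell has barycentric coordinates in $[-1,1]$. Thus any section containing a full cell is admissible. A finite net of slabs of width $2\delta^2$ shows that
$$\mathbf P(\text{a given cell is not full})\le C_\delta k^{d+1}\exp\big(-(1-C\delta)\,k\,\mathrm{vol}(\text{cell})/\omega_d\big).\tag{5.5}$$

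PROPOSITION 5.4. *Let $k/\log N\to a>0$. Then whp $\mu\le N^{\max\{\gamma(a),0\}+o(1)}$. If $\gamma(a)<3/d$, the same holds for $\widetilde\mu$. If $\gamma(a)<0$, then whp every section belongs to $\mathcal C$.*

*Proof.* If $a=\infty$, (4.4) shows that there are no bad blocks, so all sections are core sections. Let $a<\infty$, so that $M(B)$ is bounded.

Fix $\delta$ and a sample point $v$ in a block $B$ outside the backbone. Consider sequences that start at $v$ and continue through centers of full cells in steps of length at most $1-2\delta$. Choosing a sample point in each cell turns such a sequence into a block path. By Lemma 4.2, there is $R=R(a)$ such that one of the following two cases holds.

In the first case, a sequence within $U(v,R+1)$ reaches a cell that has a sample point in a backbone block. We may take it to have bounded length. The sections centered at $v$ and at one sample point of each cell then form a path to a core section, with consecutive ones sharing a full cell. So the section of $v$ belongs to $\mathcal C$, and $\mu(v),\widetilde\mu(v)\le C_{\delta,a}$.

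In the second case, all sequences stay in $U(v,R)$. Choose a unit vector $\xi$, tangent to $\partial\Omega_r$ at a nearest boundary point if $B$ is within $R+2$ of the boundary. Among the reachable points, including $v$, let $p_+$ and $p_-$ maximize and minimize $\xi\cdot p$. No full cell is centered in either of the disjoint half-balls
$$\{\tau\in U(p_\pm,1-2\delta):\ \pm\,\xi\cdot(\tau-p_\pm)>0\}.$$
At this scale the boundary is within $O(r)$ of a hyperplane. Hence the cells within $R+2$ of $B$ that are not full have total volume at least $(1/2-C\delta)\omega_d$ if $B$ is within $R+2$ of the boundary, and at least $(1-C\delta)\omega_d$ otherwise.

Call this last event $\mathcal D_B$. It is decreasing. There are $O(r^{1-d})$ blocks of the first kind and $O(r^{-d})$ of the second. Independence of the cells and (5.5) give
$$\sum_B\mathbf P(\mathcal D_B)\le N^{\gamma(a)+Ca\delta+o(1)}.\tag{5.6}$$
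If $\gamma(a)<0$ and $\delta$ is small, then whp the second case never occurs.

In general, apply Lemmas 5.1 and 5.2 to the intersection of $\mathcal D_B$ with (4.1). The lengths $L$ are bounded. For fixed $s<1$ we obtain, whp,
$$\mu^s\le C_{\delta,a}+N^{\gamma(a)+Ca\delta+o(1)}.$$
If $\gamma(a)<3/d$, then (5.6) and the last part of Lemma 5.2 exclude irregular chains at all blocks where $\mathcal D_B$ occurs. So the same bound holds for $\widetilde\mu$. Now let $\delta\to0$ and $s\to1$. □

**5.4. Proofs of the positive statements.** We insert these bounds into Corollary 4.4.

The lower bound in Theorem 2.2 follows from Proposition 5.4 when $a>0$. When $a=0$ it follows from Proposition 5.3, with fixed $s$ arbitrarily close to one. The last assertion of that theorem holds because $\gamma(a)<0$ exactly when $a>2-2/d$.

For Theorem 2.3(1), take $s=1-e^{-ck}$ in Proposition 5.3. Then $\mathrm{err}\lesssim r^{3-2/s}\le r^{1-4e^{-ck}}$, and the factor 4 is absorbed by decreasing $c$.

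For part (2), take $s=1-1/\log N$, which is allowed when $k\ge C\log\log N$. Since $r^{-3/s}=O(r^{-3})$, we get $\mathrm{err}\lesssim r+e^{-ck}$. For large $C$, the logarithmic factor on the second term is absorbed by decreasing $c$.

The error bound in part (3) follows from Proposition 5.4, because $\gamma(a)<3/d$ exactly when $a>a_d$.

*Proof of Theorem 2.4.* Let $v$ be retained by $\mathcal C^\sharp$ and lie in a block $B$ outside the backbone. Take $W$ and $S_0$ as in Lemma 5.1, and a path in the graph of solid sections from $S_0$ to a section containing $v$. Each excursion of its centers out of $W$ starts and ends in the same set $\partial Z$. By (F), we can replace the excursion by a path along $\partial Z$.

Among the paths within a bounded distance of $W$, take a shortest one. It has at most two centers in any cube of diameter $1/4$, so its length is at most $CM(B)$. Consecutive sections share a simplex with $|D|\ge c\eta$, so all gains along it are bounded. By (4.4),
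$$\mu(v),\ \widetilde\mu(v)\le C^{M(B)}\le N^{C/k}\le r^{-2}$$
for $k\ge k_0$. Corollary 4.4 completes the proof. □

## 6. Spurious Eigenvalues and Collapse

Our constructions must be attached to the giant collection. Fix a cell diameter $\delta_1\le1/20$, small enough that the bound (5.5) tends to zero as $k\to\infty$. Consider a two-dimensional quadrant of such cells that lies in $\Omega_r$ up to distance $2\log^2N$ from its corner.

For $k\ge k_0$, the Peierls contour bound [13] shows that, with probability at least $1/2$, a path of full cells leads from the corner to distance $\log^2N$. We then call the corner cell *attached*. Sections centered along this path form a path in $G$ that meets the backbone. So every section containing an attached cell belongs to the largest component of $G$.

**6.1. A single thin overlap.**

PROPOSITION 6.1. *Let $k/\log N\to a$ with $\gamma(a)>0$. Then whp both $\lambda_{d+2}(\Phi)$ and $\lambda_{d+2}(\widetilde\Phi)$ are at most $N^{-2\gamma(a)+o(1)}$.*

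*Proof.* Fix a small $\delta>0$, a point $o$ and orthonormal vectors $e_1,e_2$. Put $\xi=(e_1+e_2)/\sqrt2$, and let $\mathcal H$ be the hyperplane through $o$ normal to $e_1-e_2$. Fix $d$ affinely independent points of $\mathcal H$ within $\delta/100$ of $o+(1-\delta/4)\xi$.

Choose constants $0<\delta''\ll\delta'\ll\delta$. Require $U(o,1+2\delta)$ to contain exactly the following sample points:

- points $p_1,\dots,p_d$ within $\delta''$ of the fixed points;
- a point $v$ within $\delta''$ of $o-\delta e_1$;
- a point $u$ within $\delta'$ of $o$.

Then $|p_i-u|<1-\delta/5$ and $|p_i-v|>1+\delta/4$. The section of $v$ is $\{u,v\}$, and the section of $u$ is $S=\{u,v,p_1,\dots,p_d\}$. No other section contains $v$. The section $S$ is admissible because $|D(v,p_1,\dots,p_d)|\ge c_\delta$.

Require also that the cell centered at $o+\frac32\xi$ be attached, through the quadrant spanned by $e_1,e_2$. This event is independent of the previous one. The section of $p_1$ contains this cell and shares $u,p_1,\dots,p_d$ with $S$. Hence $S\in\mathcal C$.

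The projection $\widetilde\Phi_S$ has rank one, and its range is spanned by the vector of signed minors. So the indicator vector of $v$ has Rayleigh quotient at most $C_\delta\widetilde D(u,p_1,\dots,p_d)^2$.

Let $u$ move along a segment of length $\delta'$, normal to $\mathcal H$ and centered on $\mathcal H$ within $\delta'/2$ of $o$. By Lemma 4.1, this determinant is Lipschitz along the segment and changes sign. For $0<t\le1$, it has absolute value at most $t$ on a subset of length at least $c_\delta t$. The whole configuration, with quotient at most $C_\delta t^2$, therefore has probability at least
$$c_\delta\,t\exp\big(-k\,\mathrm{vol}(U(o,1+2\delta)\cap\Omega_r)/\omega_d\big).$$

We can place $o$ in the interior. We can also place it at distance $2\delta$ from the boundary, with $e_1$ the inward normal, and then the volume is at most $(1/2+C\delta)\omega_d$. Sites at mutual distance $10\log^2N$ give independent events. The expected number of successful sites is at least $tN^{\gamma(a)-Ca\delta-o(1)}$.

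Take $t=N^{-\gamma(a)+\varepsilon}$ with $\varepsilon>0$ small, and then take $\delta$ small. Whp at least $d+2$ sites succeed. No section meets two of their indicator vectors, so the minimax principle gives the claim for $\widetilde\Phi$. For $\Phi$, use $D$ in place of $\widetilde D$. □

Together with Corollary 4.4, this completes the proof of Theorem 2.2.

**6.2. Long chains in dimension three.**

PROPOSITION 6.2. *If $d=3$ and $k\le c\log\log N$, then whp $\lambda_5(\widetilde\Phi)\le r^6e^{-\sqrt{\log N}}$.*

*Proof.* We first describe a configuration in $\mathbb Z^3$. Let $\xi_j=e_1$ for odd $j$ and $\xi_j=e_2$ for even $j$. Put $o_0=0$ and $o_j=o_{j-1}+2\xi_j$. The configuration has four kinds of sites:

- *hubs* $o_j$, for $1\le j\le L$;
- *links* $v_j=o_j+\xi_{j+1}$, for $0\le j\le L$;
- *pins* $o_j+\xi_j$ and $o_j\pm e_3$, for $1\le j\le L$;
- *anchors* $o_j+2\xi_j$ and $o_j\pm2e_3$, for $1\le j\le L$, together with $o_0$.

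Hubs, links and pins are the *inner* sites. Hubs and anchors have even coordinates, while links and pins have exactly one odd coordinate. It follows that a hub is adjacent exactly to its two links and three pins. Each link or pin has at most two neighbors. Each anchor is adjacent only to its own pin, or to $v_0$ in the case of $o_0$.

In coordinates $(z_1,z_2,z_3)$, let $\Sigma$ be the surface of the box
$$|z_3|\le3,\qquad-3\le z_1-z_2\le5,\qquad-1\le z_1+z_2\le2L+3.$$
Every anchor is within distance 1 of $\Sigma$, and every inner site is at distance at least $\sqrt2$ from it.

Scale the configuration by $0.9$ and translate it into the interior of $\Omega_r$. Let $R$ be the union of the balls of radius $1.1$ about the inner sites. Require $R$ to contain one sample point within $0.01$ of each site, and no other sample points. We give these points the names of their sites.

Require also that the $O(L)$ cells meeting $\Sigma$ be full, and that one of them on the top face be attached through the quadrant spanned by $e_3,e_1$. These requirements involve only cells disjoint from $R$. They hold with probability at least $2^{-CL}$.

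The section of each anchor contains a cell meeting $\Sigma$, and so it belongs to the largest component of $G$. Thus $v_0$ and all pins are retained. The section of the $j$-th hub consists of that hub, its three pins, $v_{j-1}$ and $v_j$. It is admissible, since the pins and $v_j$ form a fat simplex. The hub sections therefore enter $\mathcal C$ one after another. The sections of links and pins have at most three points and are not admissible.

In the lattice configuration, $v_{j-1}$ lies in the plane of the pins of the $j$-th hub, while $v_j$ is at distance $0.9$ from it. Let $q$ be a large even integer, let $L$ be even, and choose integers $n_j\in[q/2,3q/2]$ with $n_{2i-1}+n_{2i}=2q$. There are at least $q^{L/2}$ choices. Require the distance from $v_{j-1}$ to the plane of the pins of the $j$-th hub to lie in $[2^{-n_j-1},2^{-n_j})$.

If the pins are confined to sufficiently small fixed balls, this leaves volume at least $c2^{-n_j}$ for $v_{j-1}$. Different choices of $(n_j)$ give disjoint events, and $\mathrm{vol}(R)=O(L)$. The total probability is therefore at least
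$$\big(e^{-C_2k}\,q^{1/2}\,2^{-q}\big)^L.\tag{6.1}$$

Define a vector $w$ as follows. Put $w(v_0)=1$. On each hub section in turn, let $w$ be the computed local affine function that vanishes at the pins and has the value already assigned at $v_{j-1}$. Put $w=0$ elsewhere. Only the section of $o_0$ can have a nonzero residual, so $w^T\widetilde\Phi w\le1$.

We will have $q\le(\log N)^{1/3}$, so that $2^{-n_j}$ is much larger than the errors $\widetilde O(r^2)$. Cramer's rule then gives $|w(v_j)|\ge c_2\,2^{n_j}|w(v_{j-1})|$ with $0<c_2\le1$. Hence
$$\|w\|_2\ge\Gamma^L,\qquad\Gamma=c_2\,2^q.$$

Choose the least even $q$ with $e^{-C_2k}q^{1/2}\ge4/c_2$. Then $q\le e^{Ck}\le(\log N)^{1/3}$, provided the constant in the hypothesis is small. Choose the least even $L$ with $(\Gamma/2)^L\ge r^{-3}$. Then
$$c(\log N)^{2/3}\le L\le C\log N.$$
The Rayleigh quotient of $w$ is at most $4^{-L}r^6$, while (6.1) is at least $(4/\Gamma)^L\ge2^{L-2q}r^3$.

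There are at least $cr^{-3}/\log^6N$ independent locations, and $2^{L-2q}$ grows faster than every power of $\log N$. Whp at least five locations succeed, and the minimax principle applies as before. □

**6.3. Curvature displaces the true coordinates.** If $f$ is affine, then $\widetilde\Phi=\Phi$, and a small gap does no harm in exact arithmetic. We show that every other embedding is affected.

THEOREM 6.3. *Suppose that $f$ is not affine on $\Omega$ and that whp $\lambda_{d+1}(\widetilde\Phi)\le r^6e^{-\sqrt{\log N}}$. Then LTSA collapses.*

*Proof.* There are a unit vector $\xi$ and a closed ball $U_0\subset\Omega$ on which $|D^2f(\xi,\xi)|\ge c$. We use the notation of Theorem 4.3, and first prove that whp, for all $w$,
$$\beta\text{ parallel to }\xi\quad\Longrightarrow\quad r^{4-d}|\beta|^2\le CE.\tag{6.2}$$

Fix a small $\delta>0$. Call a point $p\in10\mathbb Z^d\cap(U_0/r)$ *typical* if it satisfies two conditions:

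- each cell of diameter $\delta$ meeting $U(p,3)$ has between $1-\delta$ and $1+\delta$ times its expected number of points;
- no block meeting $U(p,3)$ lies in a porous set of size at most $\log N$.

For $k\ge k_0$, a point is typical with probability at least $1/2$. These events are independent at distances above $\log^2N$. By Chebyshev's inequality, whp at least a third of the points $p$ are typical.

For a typical $p$, take sample points $p_0,p_1,p_2$ within $\delta$ of $p$, $p+\xi/4$ and $p+\xi/2$. The sections $S$ and $S'$ centered at $p_0$ and $p_2$ are core sections. Use $p$ as the reference point for both.

Their empirical moments up to order three are within $O(\delta)$ of those of the unit balls centered at $p$ and $p+\xi/2$. The odd central moments of a ball vanish. So (4.2) and Lemma 4.1 give
$$P_S=O(\delta r),\qquad P_{S'}=\tfrac r2D^2f(rp)(\xi,\cdot)+O(\delta r).$$
Put $\psi=\theta_{S'}-\theta_S=(P_{S'}-P_S)^T\nu$, which is $O(r^2)$. Write $\Lambda\varphi=\varphi(p_0)-2\varphi(p_1)+\varphi(p_2)$. Then
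$$\xi\cdot\Lambda\psi=\frac{r^2}{32}\,|D^2f(rp)(\xi,\xi)|^2+O(\delta r^2),\qquad\Lambda\theta_S=O(\delta).\tag{6.3}$$

Compare the two fits to $w$ on $S\cap S'$. There, $\beta_{S'}\cdot\psi$ is within $e_S+e_{S'}$ of an affine function of $\theta_S$. The overlap contains a fat simplex, so the gradient of that function is $O(e_S+e_{S'}+r^2|\beta_{S'}|)$. Applying $\Lambda$ gives
$$|\beta_{S'}\cdot\Lambda\psi|\le C(e_S+e_{S'})+C\delta r^2|\beta_{S'}|.$$
If $\beta$ is parallel to $\xi$ and $\delta$ is small, then (6.3) implies
$$r^2|\beta|\le C\big(e_S+e_{S'}+r^2|\beta_{S'}-\beta|\big).$$
Square, sum over the typical points, and use (4.7). We obtain
$$r^{4-d}|\beta|^2\le CE+\widetilde O(r^2)\big(E+r^{4-d}|\beta|^2\big),$$
which proves (6.2).

Next let $\mathcal E=\{v:\widetilde\mu(v)>r^{-1}\}$. By Lemma 5.1 and (5.2), a block $B$ can meet $\mathcal E$ only in two ways. Either a sample simplex within $\log^2N$ of $B$ has $|D|<\rho$, or a chain at $B$ with $L\le CM(B)$ has $C^LH>r^{-1}$. The first event has probability $\widetilde O(\rho^{1/2})$, since $|D|^{-1/2}$ is locally integrable. The second, together with (4.1), has probability $O(r^{1/2})$, by (5.3) and (5.4) with $s=1/2$. Thus whp $|\mathcal E|\lesssim r^{1/2-d}$, and in particular $|\mathcal E|\le N^{1-1/(3d)}$.

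The space $\mathcal U\cap e^\perp$ has dimension $d$, and $\beta$ depends linearly on $w$. So this space contains a unit vector $w$ with $\beta$ parallel to $\xi$, possibly zero. For this vector $E\le r^6e^{-\sqrt{\log N}}$. By (4.8) and (6.2),
$$\sum_{v\notin\mathcal E}|w(v)-\alpha|^2\lesssim r^{-4}E+r^{-d-2}|\beta|^2\lesssim r^{-6}E,$$
so the left side tends to zero.

Let $N'$ be the number of retained points. By (4.5), $|\mathcal E|=o(N')$. Since $w\perp e$,
$$|\alpha|(N'-|\mathcal E|)\le o(\sqrt{N'})+\sqrt{|\mathcal E|},$$
and therefore $\alpha^2N'\to0$. Hence all but $o(1)$ of the squared norm of $w$ lies on $\mathcal E$.

Finally, (4.5) shows that a unit affine vector has entries $\widetilde O(r^{d/2})$. Its inner product with $w$ is at most $o(1)+\widetilde O(r^{d/2}|\mathcal E|^{1/2})=o(1)$. Thus $\mathrm{err}\to1$. □

Proposition 6.2 supplies the hypothesis of this theorem for $d=3$. Proposition 6.1 supplies it for $d\ge4$ and $a<a_d$, since then $2\gamma(a)>6/d$. This completes the proof of Theorem 2.3.

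## 7. Concluding Remarks

Affine rigidity asks only that the overlaps have full rank. In two dimensions, selecting admissible sections by this criterion is enough for recovery from a sparse sample. In higher dimensions it admits overlaps thin enough to produce spurious eigenvectors, unless the neighborhoods grow at the rates in Theorem 2.3. Theorem 2.4 shows that a lower bound on the size of the overlaps removes this obstruction.

Several questions remain open. We have not matched the constants in the threshold $\log\log N$, or treated $k$ between the onset of rigidity percolation and $k_0$. Our consistency proofs concern collections built by adding one admissible section at a time. An extension to the maximal affinely rigid collection would need a substitute for the triangular structure used in Lemma 5.2. It would also be useful to find the corresponding thresholds for nearest-neighbor sections and for noisy data.
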